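# Wire, Gate and Energy Costs of Coded Exposure for Fourier-Sparse Video

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coded exposure lets slow cameras record fast video, but it needs circuitry that tells each shutter when to open. Column-row-wise coding was introduced to make this circuitry cheap. We determine, up to logarithmic factors, how cheap it can be. Let $K\le T$ registered cameras of $n\times n$ pixels record $T$ frames with fixed binary codes, where $n$ and $T$ are powers of two, and put $N=Tn^2$. Control signals enter at the edge of each sensor and may pass through any logic, but no free-running timers operate inside the array. Videos with $S$ significant Fourier coefficients are to be recovered stably, for $400T\le S\le Kn^2/\mathrm{polylog}\,N$. We prove that this requires switching energy of order $\sqrt{SN}$, whatever logic is used. It also requires either order $S$ gates or order $\sqrt{SN}$ wire. Two layouts attain these bounds up to logarithmic factors. If $K\ge2$ and $T\le n^2$, demanding a noise gain $\Gamma\in[1/T,K/48]$ changes the least energy to $\sqrt{SN}+\Gamma N$, again up to logarithmic factors.

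**Index Terms**—High frame rate video, coded exposure, compressive sensing, VLSI lower bounds, switching energy.

## I. Introduction

A coded exposure camera opens and closes its shutters many times between two readouts. A sparse video of high frame rate can then be recovered from a few coded images, which relieves the memory bandwidth of the camera. The price is paid inside the sensor, where the control signals need wires and gates and consume energy whenever they switch.

Pournaghi and Wu [1] examined this trade-off for a system of $K$ cameras. Their frame-wise scheme uses one control signal per camera but recovers little in the worst case. Their pixel-wise scheme recovers a number of Fourier coefficients nearly equal to the number $M=Kn^2$ of measurements, by the results of [2], but uses one signal per pixel. As a compromise they proposed column-row-wise coding, in which each pixel computes the XOR of a row signal and a column signal. It is natural to ask how much further the hardware can be reduced. Is the gate in each pixel necessary? Must the control lines switch so often?

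Other restricted architectures include coded rolling shutters [3], single exposure intervals [4], and in-pixel mask memories [5], [6]. Codes have also been optimized under given hardware constraints [7]. These works evaluate particular designs. We know of no lower bound on the control circuit that holds over all designs.

We measure cost in the tradition of Thompson [8] and Kissin [9]. The closest result is that of Li, Bakshi and Grover [10], who studied the information moved inside a compressive sensing *decoder* and obtained bounds with a similar square-root form. Our averaging over shifted squares follows their stencil argument. However, a fixed exposure code carries no information about the scene, so we must count a different quantity: the dimension spanned by the exposure sequences in a small square. The use of localized test signals goes back to Landau's density conditions [11]. Gröchenig *et al.* [12] proved related bounds on the length of sampling trajectories for bandlimited fields.

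We obtain four results, under the model of Section II and for the range of $S$ given in the abstract.

First, we find the feasible combinations of gate count, wire length and energy, up to logarithmic factors. Gates can replace wire, but they cannot bring the energy below $\sqrt{SN}$. To match the sparsity of pixel-wise coding, a sensor needs about one gate per pixel or about $\sqrt{T/K}$ units of wire per pixel.

Second, the obstruction is not confined to worst-case signals. Up to logarithmic losses it applies to a Gaussian low-pass video observed in noise, when $T$ and the bandwidth are large.

Third, when $K\ge2$ and $Kn\ge T$, row-wise coded cameras in two orientations are nearly optimal among gate-free systems with one unit of wire per pixel.

Fourth, we determine the additional energy needed for robustness to readout noise. The energy spent by the column-row-wise scheme is necessary for noise gain of order $K$. At lower gain it can be cut by a factor of up to about $\sqrt{KT}$ while keeping the pixel-wise sparsity.

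Section II defines the circuits and the recovery criterion. Section III gives the lower bounds, and Section IV gives the layouts that attain them. Section V treats noise gain. Section VI compares the schemes, and Section VII concludes. The longer proofs are in the appendices.

## II. Control Circuits and Stable Recovery

Throughout, $n,T\ge2$ are powers of two, $1\le K\le T$, and
$$N=Tn^2,\qquad M=Kn^2,\qquad L=\log_2N .$$
The letters $c,C$ denote positive absolute constants. Pixel $p=(u,v)$ of camera $k$ has a fixed exposure sequence $\mathbf b_k^p\in\{0,1\}^T$ and records
$$y_k(p)=\sum_{t=1}^T b_k^p(t)f_t(p).$$
We write $\mathbf y=\mathbf A\mathbf f$ and $\mathbf f=\Psi\mathbf x$, where $\Psi$ is the unitary three-dimensional Fourier basis.

Each camera is an $n\times n$ grid of cells, with one pixel per cell. A *net* is a connected set of cells carrying a binary waveform. Nets may overlap, so any number of metal layers is allowed. Each net has one driver, located in one of its cells. The driver is one of the following:

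- a *pad*, which lies in a boundary cell and may supply any waveform;
- a *gate*, which reads nets passing through its cell and drives one net.

A shutter is either constant or attached to a net through its cell. In the latter case $b_k^p(t)$ is the value of that net at the $t$-th frame instant.

**Definition.** A circuit is *event driven* if every switching can be traced to a pad. That is, if a net switches between two consecutive frame instants, it ends a chain of nets that all switch in that interval. The first net is driven by a pad, and each net feeds the gate that drives the next.

All circuits below are event driven. This allows combinational logic of any fan-in, as well as latches, counters and mask memories clocked from the pads at any speed. It excludes oscillators and long analog delays inside the array. Our constructions use only inverters and two-input gates, with gate delays ignored.

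Let $|\nu|$ be the number of cells of net $\nu$, and let $s(\nu)$ be its number of transitions. Over all cameras, let $G$ be the number of gates, and put
$$W=\sum_\nu|\nu|,\qquad E=\sum_\nu|\nu|\,s(\nu).$$
We call $W$ the *wire length* and $E$ the *switching energy*. The latter is proportional to dynamic energy when capacitance is proportional to length. Generating the pad waveforms is free.

**Definition.** The system *resolves order $S$* if
$$\|\mathbf x\|_1\ge\sqrt S\,\|\mathbf x\|_2\quad\text{for all }\mathbf x\in\mathbb C^N\text{ with }\mathbf A\Psi\mathbf x=0.$$

This is the standard null space criterion [13]. It is tied to recovery in three ways.

1. It is necessary for stable recovery. Suppose a decoder has error at most $C_0S^{-1/2}$ times the $\ell_1$ distance from $\mathbf x$ to the $S$-sparse vectors, for every real video. The decoder cannot distinguish a null vector from zero. Applying this to real and imaginary parts shows that the system resolves order $S/(2C_0^2)$.

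2. It follows from the restricted isometry property (RIP), after any linear postprocessing $\mathbf P$. Suppose $\big|\|\mathbf P\mathbf A\Psi\mathbf x\|_2^2-1\big|\le\delta<1$ for all $S$-sparse unit vectors. Split a null vector into blocks of size $S$ by decreasing magnitude. The blocks after the first have $\ell_2$ norms summing to at most $\|\mathbf x\|_1/\sqrt S$. Hence
$$\|\mathbf x\|_2\le\Big(1+\sqrt{\tfrac{1+\delta}{1-\delta}}\Big)\frac{\|\mathbf x\|_1}{\sqrt S}.$$
For $\delta\le1/3$, the system therefore resolves order $S/6$.

3. It guarantees exact $\ell_1$ recovery of all vectors with fewer than $S/4$ nonzero entries. By Cauchy–Schwarz, so few coordinates carry less than half of the $\ell_1$ norm of a nonzero null vector.

## III. Lower Bounds on the Control Circuit

Let $Q$ be a rectangle of cell positions. Its *rim* $\partial Q$ consists of the cells of $Q$ that have a neighbor outside $Q$. Let $d(Q)$ be the dimension spanned by the all-ones sequence and the exposure sequences of all pixels in $Q$, over all cameras.

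For a set $Z$ of positions, let $G(Z)$ count the gates in $Z$, and put
$$W(Z)=\sum_\nu|\nu\cap Z|,\qquad E(Z)=\sum_\nu|\nu\cap Z|\,s(\nu).$$

**Lemma 1.** *If $Q$ contains no boundary cell of the array, then*
$$d(Q)\le1+\min\{E(\partial Q),\ W(\partial Q)+G(Q)\}.$$

*Proof.* A net that meets $Q$ either is driven by a gate in $Q$ or meets the rim. This gives the second bound.

Now suppose a shutter in $Q$ differs between frames $t-1$ and $t$. Its chain of switching nets forms a connected set joining $Q$ to a pad. Some net meeting the rim therefore switches in that interval. At most $E(\partial Q)$ intervals have this property. They divide the frames into at most $E(\partial Q)+1$ runs, and every exposure sequence in $Q$ is constant on each run. ∎

Thus the number of independent exposure sequences in a square is limited by activity on its perimeter. Recovery requires this number to reach $T$ in every square of side about $\sqrt{N/S}$.

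**Theorem 1.** *Let $400T\le S\le N$. If the system resolves order $S$, then*
$$E\ge\frac{\sqrt{SN}}{160},\tag{1}$$
$$\frac{160\,W}{\sqrt{SN}}+\frac{200\,G}{S}\ge1,\tag{2}$$
$$W\ge\frac{\max\{S,\ n\sqrt S\}}{80}.\tag{3}$$

*Proof.* We first construct null vectors. Let $Q$ be a square of odd side $a=2\ell-1$ centered at $(u_0,v_0)$, and let $\Lambda(u)=\max\{0,1-|u|/\ell\}$.

The function $\Lambda$ is a scaled autocorrelation of an interval. Its unitary Fourier transform is therefore nonnegative, with $\ell_1$ norm $\sqrt n\,\Lambda(0)=\sqrt n$. Also,
$$\|\Lambda\|_2^2=\frac{2\ell^2+1}{3\ell}>\frac a3 .$$
Suppose $g\in\mathbb C^T\setminus\{0\}$ has at most $j$ nonzero Fourier coefficients and is annihilated by every exposure sequence in $Q$. Then $f_t(u,v)=g(t)\Lambda(u-u_0)\Lambda(v-v_0)$ is a null vector. Its Fourier coefficients satisfy
$$\frac{\|\mathbf x\|_1^2}{\|\mathbf x\|_2^2}<\frac{9jn^2}{a^2}.\tag{4}$$

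Next we record an averaging estimate. The hypotheses imply $n\ge20$. If $a\le n/4$, at least $(n-1-a)^2\ge n^2/4$ squares of side $a$ avoid the boundary. Each cell lies in at most $a^2$ of them and on the rim of at most $4a$. The averages of $E(\partial Q)$, $W(\partial Q)$ and $G(Q)$ over these squares are thus at most
$$\frac{16aE}{n^2},\qquad\frac{16aW}{n^2},\qquad\frac{4a^2G}{n^2},\tag{5}$$
respectively.

Let $a$ be the least odd integer exceeding $3\sqrt{N/S}$. Then $a\le5\sqrt{N/S}\le n/4$. If some square had $d(Q)<T$, then (4) with $j=T$ would contradict the hypothesis. Hence $d(Q)=T$ for every square. Lemma 1, (5) and $T-1\ge T/2$ give
$$N\le32aE,\qquad N\le32aW+8a^2G .$$
These imply (1) and (2).

For (3), suppose first that $S\le n^2$. Let $a$ be the least odd integer exceeding $3n/\sqrt S$, so that $a\le5n/\sqrt S\le n/4$. If $W(\partial Q)=0$, then $E(\partial Q)=0$, and all exposure sequences in $Q$ are constant by Lemma 1. Taking $g(t)=e^{2\pi it/T}$ and $j=1$ in (4) gives a contradiction. Hence $1\le16aW/n^2$, and $W\ge n\sqrt S/80$.

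Finally, let $S>n^2$. At most $W$ shutters are nonconstant. At least $N/2$ Fourier basis vectors have nonzero temporal frequency, and constant shutters do not see them. So either $W\ge N/2$, or a nontrivial combination of $W+1$ such vectors is null, which forces $S\le W+1$. In both cases $W\ge S/2$. ∎

Theorem 1 concerns the worst video. The next theorem shows that, below the same threshold, most of a typical smooth video is lost even when its spectral support is known.

**Theorem 2.** *Let $B\le n$ be odd and put $S=TB^2$. Let $V$ be the $S$-dimensional space of real videos whose two spatial frequencies have magnitude at most $(B-1)/2$. Let $\mathbf f$ be standard Gaussian in $V$, and observe $\mathbf A\mathbf f$ in independent white Gaussian noise of variance $\sigma^2>0$. For every estimator $\hat{\mathbf f}$ and every integer $q\ge1$,*
$$\frac{\mathbb E\|\mathbf f-\hat{\mathbf f}\|_2^2}{S}\ge1-C\Big(\frac1T+\frac qB+q\rho\Big)-\frac{KT}{\sigma^2}e^{-2q},$$
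*where*
$$\rho=\min\Big\{\frac E{\sqrt{SN}},\ \frac W{\sqrt{SN}}+\frac{qG}S\Big\}.$$

The proof is in Appendix A. A value $q=O(\log(2+KT/\sigma^2))$ makes the last term small. If $T$ and $B/q$ are large, reducing the mean square error to $S/2$ then requires $E\ge c\sqrt{SN}/q$.

## IV. Layouts That Attain the Bounds

**Theorem 3.** *Let $S$ be an integer with $T\le S\le cM/L^4$. There are exposure sequences for which a scalar multiple of $\mathbf A\Psi$ has the RIP of order $S$ with constant $1/3$. These sequences can be generated by either of two circuits:*

*(a) a gate-free circuit with $W,E\le CL^2\sqrt{SN}$;*

*(b) a circuit with $O(L^2)$ gates and nets in each cell, and*
$$G\le CL^6S,\qquad W\le CL^6\max\{S,n\sqrt S\},\qquad E\le CL^4\sqrt{SN}.$$

Apply Theorem 3 with $6S$ in place of $S$, and compare with Theorem 1. For $400T\le S\le cM/L^4$, and up to powers of $L$, a budget $(G,W,E)$ suffices to resolve order $S$ **if and only if** $E\gtrsim\sqrt{SN}$ and
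$$W\gtrsim\sqrt{SN}\qquad\text{or}\qquad\big(G\gtrsim S\ \text{ and }\ W\gtrsim\max\{S,n\sqrt S\}\big).$$
In particular, a mixture of the two circuits offers no further saving.

The proof uses two lemmas. For Hermitian $\mathbf H$, let $\|\mathbf H\|_{(S)}$ be the maximum of $|\mathbf x^*\mathbf H\mathbf x|$ over $S$-sparse unit vectors.

**Lemma 2.** *Let $X_1,\dots,X_m\in\mathbb C^N$ be independent, with $m\le N$ and $\|X_i\|_\infty\le\mu$. Put $\mathbf H=m^{-1}\sum_iX_iX_i^*$, and suppose $\|\mathbb E\mathbf H\|_{(S)}\le2$. If $0<\varepsilon<1$ and $m\ge C\varepsilon^{-2}\mu^2SL^4$, then*
$$\mathbb E\|\mathbf H-\mathbb E\mathbf H\|_{(S)}\le\varepsilon.$$

*Proof.* This is the argument of Rudelson and Vershynin [14], which does not require identical distributions. For fixed vectors $X_i$ as above and independent random signs $\epsilon_i$, their Lemma 3.5 gives
$$\mathbb E\Big\|\sum_i\epsilon_iX_iX_i^*\Big\|_{(S)}\le C\mu\sqrt S\,L^2\Big\|\sum_iX_iX_i^*\Big\|_{(S)}^{1/2}.$$
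Let $\Delta$ be the expectation to be bounded. Symmetrization and Jensen's inequality give $\Delta\le\theta\sqrt{\Delta+2}$, where $\theta=2C\mu L^2\sqrt{S/m}$. If $\theta\le1$, then $\Delta\le2$ and hence $\Delta\le2\theta$. ∎

Define $\phi(t,p)\in\mathbb C^N$ by $\phi(t,p)^*\mathbf x=\sqrt N f_t(p)$. Its entries have modulus one, and the average of $\phi\phi^*$ over all $(t,p)$ is $\mathbf I$.

Suppose $m$ boxes of equal volume cover every point $(t,p)$ equally often. Choose one uniform point in each box, independently. We call this *jittered sampling*. The corresponding vectors $X_i=\phi(t_i,p_i)$ satisfy Lemma 2 with $\mu=1$ and $\mathbb E\mathbf H=\mathbf I$.

**Lemma 3.** *Let $r,h$ be powers of two with $w=rh\le n$. Divide one camera into tiles of side $w$, and each tile into $r^2$ blocks of side $h$. Fix a window of at most $r^2$ consecutive frames, and assign a subset of the window to each block. Suppose that no frame is assigned to more than $4L$ blocks of any tile.*

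*Then a circuit with $O(L^2)$ gates and nets in each cell delivers to every block the indicator sequence of its subset. Per block, it uses $O(L^2)$ gates, $O(L^2h)$ wire and $O(L^2w)$ energy.*

The circuit applies column-row addressing separately in each tile, so that switching stays local. It is given in Appendix B.

To check the hypothesis of Lemma 3, we use the following bound. If $Y$ is a sum of independent indicators with mean at most $2$, then
$$\Pr(Y\ge4L)\le\frac{2^{4L}}{(4L)!}\le N^{-4}.\tag{6}$$

*Proof of Theorem 3.* Let $m$ be the least power of four that is at least $C_1SL^4$, where $C_1$ is a large constant. For small $c$, we have $2T\le m\le M$. Put
$$\kappa=\max\{1,m/n^2\},\qquad h=\max\{1,n/\sqrt m\},\qquad\tau=T/\kappa .$$
Give $\kappa$ cameras disjoint windows of $\tau$ consecutive frames. In each $h\times h$ block of each such camera, expose one random pixel during one random frame of the window. Keep all other shutters closed.

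This is jittered sampling with $\kappa n^2/h^2=m$ boxes. By Lemma 2 and Markov's inequality, $\sqrt{N/m}\,\mathbf A\Psi$ has the stated RIP with probability at least $3/4$.

Let $r$ be the least power of two with $r^2\ge\tau$, and put $w=rh$. Since $\tau h^2=N/m$,
$$N/m\le w^2\le2N/m\le n^2 .$$
In a given tile, the expected number of blocks that choose a given frame is at most $r^2/\tau\le2$. By (6) and a union bound, some outcome has the RIP and also meets the hypothesis of Lemma 3. Fix such an outcome.

For (a), divide each camera in use into horizontal strips of height $w$. Through each strip run $\tau$ horizontal nets from the pads, one for each frame of the window. Each net is high only in its own frame. Join every exposed pixel to the appropriate net by a vertical branch inside its strip. Then
$$W\le\kappa\,\frac nw\,\tau n+mw=\frac Nw+mw\le3\sqrt{mN}.$$
Every net switches at most twice, so $E\le2W$.

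For (b), apply Lemma 3 and extend the output of each block to its exposed pixel. There are $m$ blocks in all. The costs follow from $mh=\max\{m,n\sqrt m\}$ and $mw\le\sqrt{2mN}$. ∎

With only one unit of wire per pixel, a simpler gate-free design is available. Cameras with different shutter directions have been used to correct rolling shutter distortion [15]. They also help sparse recovery.

**Theorem 4.** *Let $K\ge2$. There is a system in which each camera uses either one net per row or one net per column, with $G=0$, $W\le M$ and $E\le2M$, that resolves order $cK^2n^2/(TL^8)$.*

*Proof.* Let $\kappa$ be the largest power of two not exceeding $K/2$. Divide the frames into $\kappa$ equal windows. For each window and each row $u$, choose a random frame $t$ in the window.

Apply Lemma 2 in the $(t,u)$ plane, together with item 2 of Section II. Some resulting set $\Omega$ of $\kappa n$ points resolves order $s=c\kappa n/L^4$ in the two-dimensional Fourier basis. This statement is automatic if $s\le1$.

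Use $\kappa$ row-wise cameras to record $f_t(u,v)$ for $(t,u)\in\Omega$ and all $v$. Use $\kappa$ column-wise cameras to record $f_t(u,v)$ for $(t,v)\in\Omega$ and all $u$.

Let $x(\omega,\xi,\eta)$ be a null vector. Each slice with fixed $\eta$, and each slice with fixed $\xi$, is a null vector for sampling on $\Omega$. As in the tensor argument of Indyk and Szarek [16], Minkowski's inequality and Cauchy–Schwarz give
$$\begin{aligned}
\|\mathbf x\|_2&\le\frac1{\sqrt s}\Big(\sum_\eta\Big(\sum_{\omega,\xi}|x|\Big)^2\Big)^{1/2}
\le\frac1{\sqrt s}\sum_{\omega,\xi}\Big(\sum_\eta|x|^2\Big)^{1/2}\\
&\le\sqrt{\frac Ts}\sum_\xi\|x(\cdot,\xi,\cdot)\|_2\le\frac{\sqrt T}s\|\mathbf x\|_1 .
\end{aligned}$$
Hence the system resolves order $s^2/T$. ∎

When $Kn\ge T$, inequality (2) limits every gate-free system with $W\le M$ to order $CK^2n^2/T$, among orders up to $N$. Further orientations and curved wires therefore gain at most logarithmic factors.

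## V. The Price of Noise Gain

The layouts of Section IV open each shutter for at most one frame. Longer exposures give better protection against readout noise. We say that the system has *gain $\Gamma$ at order $S$* if
$$\|\mathbf A\Psi\mathbf x\|_2^2\ge\Gamma\|\mathbf x\|_2^2\quad\text{for all }S\text{-sparse }\mathbf x.$$
One camera that opens each shutter for one frame has gain $1/T$ on a Fourier basis vector. Summing Parseval's identity over the nonzero temporal frequencies shows that binary codes always have $\Gamma\le K/2$.

**Theorem 5.** *(a) Every system with gain $\Gamma$ at some order $S\ge1$ has $E\ge\Gamma N$.*

*(b) Let $2\le K\le T\le n^2$, let $S$ be an integer with $T\le S\le cM/L^5$, and let $1/T\le\Gamma\le K/48$. There is a system with gain $\Gamma$ at order $S$, with $O(L^2)$ gates and nets in each cell, and with*
$$E\le CL^5\big(\sqrt{SN}+\Gamma N\big).$$
*After subtracting the images of paired cameras and rescaling, it has the RIP of order $S$ with constant $1/3$.*

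*Proof of (a).* Test the gain on $f_t(p)=N^{-1/2}e^{2\pi i\omega t/T}$. Multiply by $|1-e^{2\pi i\omega/T}|^2$ and sum over $\omega$. These weights sum to $2T$, so Parseval's identity gives
$$2T\Gamma\le\frac TN\sum_{k,p}\sum_t|b_k^p(t)-b_k^p(t-1)|^2,$$
where $t$ is taken cyclically. The number of cyclic changes of a sequence is at most twice its number of ordinary changes. A net $\nu$ controls at most $|\nu|$ shutters. The right side is therefore at most $2TE/N$. ∎

Part (b) is proved in Appendix C. Together with (1), the theorem shows that in this range, with $S\ge400T$, the least energy for order $S$ and gain $\Gamma$ is
$$\sqrt{SN}+\Gamma N$$
up to powers of $L$. Gain up to $\sqrt{S/N}$ costs essentially nothing beyond what recovery already requires.

## VI. Comparison of the Schemes

Table I lists costs per pixel, omitting constants and powers of $L$. We assume $K<T$ and that $M/L^5$ is large compared with $T$. The costs of the three schemes of [1] are expectations for independent unbiased control bits.

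**Table I. Control cost per pixel.**

| Scheme | Gates | Wire | Energy | Order resolved |
|---|---|---|---|---|
| Frame-wise [1] | 0 | 1 | $T$ | at most $K+1$ |
| Pixel-wise, separate nets [1], [2] | 0 | $n$ | $nT$ | $M$ |
| Column-row-wise [1] | 1 | 1 | $T$ | not analyzed here |
| Two orientations (Theorem 4) | 0 | 1 | 1 | $K^2n^2/T$ |
| Gate-free (Theorem 3a) | 0 | $\sqrt{T/K}$ | $\sqrt{T/K}$ | $M$ |
| Tiled (Theorem 3b) | 1 | 1 | $\sqrt{T/K}$ | $M$ |

The frame-wise limit follows by testing spatially constant videos. The pixel-wise entry uses the additional uncoded camera described in [1]. None of our results relies on the RIP stated in [1] for column-row-wise coding.

Consider any scheme that reaches the pixel-wise order. Up to logarithmic factors, it needs at least as much wire as column-row-wise coding. It also needs as many gates, unless its wire grows by a factor $\sqrt{T/K}$. Its energy can be smaller by a factor $\sqrt{KT}$, but no smaller. By Theorem 5, the full saving is available for gain up to $\sqrt{K/T}$ when $K\ge2$ and $T\le n^2$. No saving in order is possible at gain proportional to $K$.

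## VII. Conclusions

We have determined, up to logarithmic factors, the gates, wire and switching energy needed for stable acquisition of Fourier-sparse video by event-driven control circuits. The lower bounds arise because every change of exposure in a square must be signaled across its perimeter. Jittered sampling, routed by a crossbar or by local column-row addressing, meets these bounds.

The results are asymptotic, and their constants are too large to rank designs at small values of $T/K$. They do not cover free-running timers inside the array, or the gradient-based signal model also used in [1]. Nor do they exclude unstable recovery of exactly sparse videos from noiseless data. Removing the logarithmic gaps remains open.

## Appendix A: Proof of Theorem 2

We may assume $q<B$, since otherwise the bound is trivial. Put $a=\lceil qn/(24B)\rceil\le n$, and cut the array along a square grid of spacing $a$.

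For each of the $a^2$ grid offsets there are at most $9n^2/a^2$ pieces. At most $12n/a$ of them contain boundary cells, and for these we use $d(Q)\le T$. The remaining pieces are full squares. A given cell lies on the rim of such a square for at most a fraction $4/a$ of the offsets. By Lemma 1, some offset satisfies
$$\sum_Qd(Q)\le\frac{9n^2}{a^2}+\frac{12Tn}a+\min\Big\{\frac{4E}a,\ \frac{4W}a+G\Big\}.\tag{7}$$

Regard each frame of $\mathbf f\in V$ as a trigonometric polynomial of two real variables. Define $\Pi\mathbf f$ by replacing each frame, on each piece, with its Taylor polynomial of total degree less than $q$ about the center of that piece.

On a piece $Q$, the video $\Pi\mathbf f$ has at most $q^2$ coefficient sequences. The measurements depend on each sequence through at most $d(Q)$ linear functionals. Using (7), $q/a\le24B/n$ and $\sqrt{SN}=TBn$, we obtain
$$R:=\operatorname{rank}(\mathbf A\Pi)\le q^2\sum_Qd(Q)\le CS\Big(\frac1T+\frac qB+q\rho\Big).$$

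The complexification of $V$ has an orthonormal basis of $S$ Fourier vectors $\psi$. Within a piece, the phase of $\psi$ differs from its value at the center by at most
$$\theta=\pi B(a-1)/n\le q/e^2 .$$
Hence each entry of $\psi-\Pi\psi$ has modulus at most $N^{-1/2}\theta^q/q!\le N^{-1/2}e^{-q}$. Each of the $M$ measurements adds at most $T$ entries, so
$$\|\mathbf A(\psi-\Pi\psi)\|_2^2\le KTe^{-2q}.$$

Let $\lambda_1\ge\dots\ge\lambda_S\ge0$ be the squared singular values of $\mathbf A$ on $V$. By the Eckart–Young theorem, $\sum_{j>R}\lambda_j\le SKTe^{-2q}$. The minimum mean square error in the Gaussian model is
$$\sum_{j=1}^S\frac{\sigma^2}{\sigma^2+\lambda_j}\ge S-R-\frac1{\sigma^2}\sum_{j>R}\lambda_j .$$
Dividing by $S$ proves the theorem. ∎

## Appendix B: Proof of Lemma 3

We describe two components of a tile.

*Selector.* The input is a word of $O(L)$ bits at the top left corner of the tile. It consists of an enable bit, a block-row index and a block-column index. Run these bits along the top and left edges.

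At the start of each block row, a comparator of $O(L)$ gates drives a row line. This line is high exactly when the word is enabled and names that row. Do the same for block columns. In each block, an AND gate combines the two lines. Its output is high exactly when that block is addressed.

A selector has $O(Lr^2)$ gates and $O(Lr^2h)$ wire. Between consecutive frames, the input lines spend $O(Lw)$ energy and the comparators spend $O(Lr)$. At most two row lines, two column lines and two outputs switch. The energy per frame is therefore $O(Lw)$.

*Collector.* Given any subset of the outputs of a selector, a collector forms their OR at the top left corner. It uses a chain of two-input OR gates running leftward along each block row, followed by a chain running up the left edge.

This takes $O(r^2)$ gates and $O(r^2h)$ wire. At most one selector output is high in any frame. The high nets of the collector thus lie along one path of length $O(w)$, and its energy per frame is $O(w)$.

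Now assemble the circuit. Along each row of tiles, let pads supply an enable bit and the position of the current frame within the window. Outside the window these signals are zero. In each tile, feed them to a first selector. Each frame of the window then activates a different output, so a collector can produce the indicator of any subset of the window.

Use $O(L^2)$ collectors to produce $4L$ address words. In frame $t$, the $j$-th word addresses the $j$-th block to which $t$ is assigned. It is disabled if there is no such block. Feed each word to its own selector, and let each block OR its $4L$ selector outputs. The result is the required indicator.

Each tile has $O(L^2r^2)$ gates and $O(L^2r^2h)$ wire, with $O(L^2)$ gates and nets in any cell. It spends $O(L^2w)$ energy at each of at most $r^2+1$ frame transitions, and none at other times. Dividing by the $r^2$ blocks proves the lemma. ∎

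## Appendix C: Proof of Theorem 5(b)

*Parameters.* Put $m_0=C_2SL^5$, where $C_2$ is a large constant. Choose the following parameters in order:

- $\kappa$ is the least power of two that is at least $\max\{1,m_0/n^2,12\Gamma\}$;
- $\gamma$ is the least power of four that is at least $\max\{1,3\Gamma T/\kappa\}$;
- $\tau=\max\{T/\kappa,\gamma\}$, and $r$ is the least power of two with $r^2\ge\tau$;
- $h$ is the largest power of two with $h\le\min\{n\sqrt{\kappa/m_0},\ n/r\}$.

For small $c$, the hypotheses give $2\kappa\le K$, $\gamma\le\tau\le T$, $r\le n$ and $m_0\le\kappa n^2$. In particular $h\ge1$ exists. Since $\Gamma T\ge1$, we also have
$$\kappa\gamma n^2\le C(\Gamma N+m_0).\tag{8}$$

*Choice of frames.* Use $\kappa$ pairs of cameras. Divide the frames into windows of length $\tau$, and assign each window to $\kappa\tau/T$ pairs. Divide each window into $\gamma$ equal slots. Divide the array into square *clusters* of side $h\sqrt\gamma$. Each tile of side $rh$ contains $r^2/\gamma$ clusters.

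For each pair, cluster and slot, choose a uniform frame of the slot independently. The number of choices is $m=\kappa n^2/h^2\ge m_0$. Define
$$\mathbf H_0=\frac1m\sum_{\text{choices}}\ \operatorname*{avg}_{p\in\text{cluster}}\ \phi(t,p)\phi(t,p)^*,$$
where $t$ is the chosen frame.

Choosing in addition a uniform pixel of the cluster for each term would give jittered sampling. Thus $\mathbf H_0$ is the conditional expectation of a jittered sampling matrix, given the frames. By Jensen's inequality and Lemma 2,
$$\mathbb E\|\mathbf H_0-\mathbf I\|_{(S)}\le1/24 .$$
In a given tile, the expected number of clusters choosing a given frame is at most $(r^2/\gamma)(\gamma/\tau)\le2$. By Markov's inequality and (6), we can fix the frames so that $\|\mathbf H_0-\mathbf I\|_{(S)}\le1/6$ and no such number exceeds $4L$.

*Choice of signs.* Index the slots by binary words $j$ of length $\log_2\gamma$. For a pixel $p$ of a pair, let $t_j$ be the frames chosen for its cluster. Given signs $\epsilon_j$ and a binary word $\alpha$ of the same length, put
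$$X_{p,\alpha}=\frac1{\sqrt\gamma}\sum_j\epsilon_j(-1)^{\langle\alpha,j\rangle}\phi(t_j,p).$$

We use random signs to flatten these vectors, as in [17]. The modulus of an entry depends only on the pair, the cluster, the word $\alpha$ and the temporal frequency. There are at most $N^3$ such combinations. By Hoeffding's inequality, we can fix the signs so that every $X_{p,\alpha}$ has entries bounded by $C\sqrt L$.

Now choose an independent uniform word $\alpha_p$ for each pixel of each pair, and put
$$\mathbf H=\frac1{\kappa n^2}\sum_pX_{p,\alpha_p}X_{p,\alpha_p}^* .$$
Orthogonality of the Walsh characters gives $\mathbb E\mathbf H=\mathbf H_0$. Since $\kappa n^2\ge m_0$, Lemma 2 applies with $\mu=C\sqrt L$. Some choice therefore has $\|\mathbf H-\mathbf H_0\|_{(S)}\le1/6$, and hence $\|\mathbf H-\mathbf I\|_{(S)}\le1/3$.

In frame $t_j$, open pixel $p$ in the first camera of its pair if $\epsilon_j(-1)^{\langle\alpha_p,j\rangle}=1$, and in the second camera otherwise. Keep the pixel closed in all other frames. Let $\mathbf A_\pm$ be the matrix of differences between the two images of each pair. Then
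$$\mathbf x^*\mathbf H\mathbf x=\frac T{\kappa\gamma}\|\mathbf A_\pm\Psi\mathbf x\|_2^2 .$$
This proves the RIP. For $S$-sparse $\mathbf x$, it also gives
$$\|\mathbf A\Psi\mathbf x\|_2^2\ge\tfrac12\|\mathbf A_\pm\Psi\mathbf x\|_2^2\ge\frac{\kappa\gamma}{3T}\|\mathbf x\|_2^2\ge\Gamma\|\mathbf x\|_2^2 .$$

*Circuit.* In each camera, assign the $\gamma$ frames of each cluster to one of its blocks, and apply Lemma 3. Extend the output net over the whole cluster. It switches at most $2\gamma$ times.

Send the bits of the slot index and the sign $\epsilon_j$ from pads along every row. Each of these nets switches at most $\gamma+1$ times. Each pixel computes its sign with $O(L)$ gates and ANDs the appropriate bit with the cluster net. These additions cost $O(L\kappa\gamma n^2)$ energy.

The circuits of Lemma 3 cost $O(L^2\kappa n^2r/h)$ energy. The definition of $h$, together with $r^2\le2\tau$, $\kappa\tau\le T+\kappa\gamma$ and $m_0\le\kappa n^2$, gives
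$$\frac{\kappa n^2r}h\le C\Big(n\sqrt{\kappa\tau m_0}+n\kappa\tau\Big)\le C\Big(\sqrt{m_0N}+nT+\kappa\gamma n^2\Big).$$
Finally, $nT\le\sqrt{SN}$ because $S\ge T$, and $m_0\le\sqrt{m_0N}$. By (8),
$$E\le CL^2\big(\sqrt{m_0N}+\Gamma N\big)\le CL^5\big(\sqrt{SN}+\Gamma N\big).\qquad∎$$

## References

[1] R. Pournaghi and X. Wu, "Coded acquisition of high frame rate video," arXiv:1308.4458, 2013; *IEEE Trans. Image Process.*, vol. 23, no. 12, pp. 5670–5682, 2014.

[2] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," arXiv:1210.3395.

[3] J. Gu, Y. Hitomi, T. Mitsunaga, and S. K. Nayar, "Coded rolling shutter photography: Flexible space-time sampling," in *Proc. ICCP*, 2010.

[4] Y. Hitomi, J. Gu, M. Gupta, T. Mitsunaga, and S. K. Nayar, "Video from a single coded exposure photograph using a learned over-complete dictionary," in *Proc. ICCV*, 2011.

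[5] J. Zhang *et al.*, "Compact all-CMOS spatiotemporal compressive sensing video camera with pixel-wise coded exposure," *Opt. Express*, vol. 24, 2016.

[6] W. Lin *et al.*, "SnapPix: Efficient-coding-inspired in-sensor compression for edge vision," arXiv:2504.04535, 2025.

[7] M. Yoshida *et al.*, "Joint optimization for compressive video sensing and reconstruction under hardware constraints," in *Proc. ECCV*, 2018.

[8] C. D. Thompson, "Area-time complexity for VLSI," in *Proc. STOC*, 1979.

[9] G. Kissin, "Measuring energy consumption in VLSI circuits: A foundation," in *Proc. STOC*, 1982.

[10] T. Li, M. Bakshi, and P. Grover, "Energy-efficient decoders for compressive sensing: Fundamental limits and implementations," arXiv:1411.4253.

[11] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[12] K. Gröchenig, J. L. Romero, J. Unnikrishnan, and M. Vetterli, "On minimal trajectories for mobile sampling of bandlimited fields," arXiv:1312.7794.

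[13] B. S. Kashin and V. N. Temlyakov, "A remark on compressed sensing," *Math. Notes*, vol. 82, 2007.

[14] M. Rudelson and R. Vershynin, "Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements," in *Proc. CISS*, 2006; arXiv:math/0602559.

[15] C. Albl *et al.*, "From two rolling shutters to one global shutter," in *Proc. CVPR*, 2020; arXiv:2006.01964.

[16] P. Indyk and S. Szarek, "Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction," in *Proc. RANDOM*, 2010.

[17] N. Ailon and B. Chazelle, "Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform," in *Proc. STOC*, 2006.
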